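\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}

\title{Learning-to-Rank with Arbitrary Partial Orders:\\ Approximating the Plackett-Luce Loss in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study listwise learning-to-rank under the Plackett-Luce (PL) model when the data are an arbitrary acyclic set of $q$ pairwise comparisons among $N$ items. The likelihood of such data is \#P-hard to compute, and scalable methods have replaced it by the likelihood of simpler data. We give a randomized algorithm that estimates the negative log-likelihood (the loss) and its gradient with root-mean-square error at most $\eps$ times the loss. It uses $(N+q)^{1+o(1)}\eps^{-O(1)}$ real arithmetic operations and needs no assumption on the partial order or the utility scores. The relative error concerns the loss, not the likelihood itself. As a consequence, a linear ranking model with bounded features and coefficients can be fitted to within a factor $1+\eps$ of the optimal listwise loss in almost-linear time, for fixed $\eps$ and fixed bounds. The method writes the likelihood as a Gaussian expectation involving longest paths, and evaluates it with a proximal Langevin chain whose steps are minimum-cost flow problems.
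\end{abstract}

\section{Introduction}

Search engines and recommender systems learn from feedback that is rarely a complete ranking. Clicks, ratings and side-by-side judgments each reveal a few comparisons, and together they form a partial order. \emph{Learning-to-rank} (LTR) methods use such data in two main ways. \emph{Pairwise} methods \citep{burges2005} treat each comparison as a separate example, so their cost is linear in the data. \emph{Listwise} methods \citep{cao2007,xia2008} score the comparisons jointly, often by their likelihood under the Plackett-Luce (PL) model \citep{luce1959,plackett1975}. They account for the dependence between comparisons, but their objective is much harder to evaluate.

\citet{ma2021} made this objective tractable for \emph{partitioned preference}, where the items form ordered blocks, by reducing the likelihood to one-dimensional integrals. They also named the next obstacle. For \emph{arbitrary pairwise preference} \citep{lu2014}, where the comparisons form any directed acyclic graph, they knew of no scalable listwise method. Even with equal scores, the likelihood then counts the linear extensions of a partial order, which is \#P-hard \citep{brightwell1991}. The available options have been to sample consistent rankings \citep{liu2019} or to discard comparisons until ordered blocks remain \citep{khetan2018,ma2022}.

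In this paper, we show that the full listwise objective can be approximated at almost the cost of a pairwise one, for any fixed accuracy. Let $\ell$ be the negative log-likelihood of $q$ comparisons among $N$ items, and let $S$ be the number of items that win at least one comparison. Our randomized algorithm estimates $\ell$ and its gradient with root-mean-square error $\eps\min\{\ell,S\}$ in
\[
(N+q)^{1+o(1)}\,\eps^{-O(1)}
\]
real arithmetic operations (Theorem~\ref{thm:main}). The bound does not depend on the height, width or degrees of the partial order, or on the size of the scores. It leads to almost-linear-time training of bounded linear models (Corollary~\ref{cor:train}). With equal scores, it gives a $(1\pm\eps)$-approximation of $\log(N!/e(P))$, where $e(P)$ is the number of linear extensions. We know of no earlier almost-linear-time algorithm with such a guarantee even in that case.

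The key step is a change of variables that removes the order constraints. The likelihood becomes $\E e^{-U(x)}$, where $x$ is a standard Gaussian vector and $U$ is a nonnegative convex function built from longest paths. A small change in every coordinate of $x$ changes $U$ essentially by a small \emph{factor}. Every error of a proximal Langevin chain for $U$ is therefore proportional to $\ell$ rather than to the dimension, and $\mathrm{poly}(\log N,1/\eps)$ steps suffice. Each step is a minimum-cost flow problem. The flows themselves supply the estimates of the loss and the gradient.

Our results are theoretical, and we report no experiments. The power of $1/\eps$ is large and has not been optimized, and the almost-linear flow solver that we call is not currently practical.

\section{Related Work}

\subsection{Learning the PL Model from Partial Rankings}

The PL log-likelihood of a partial order is concave in the scores \citep{azari2012,khetan2018}, so the difficulty lies in evaluating it. \citet{ma2021} do so for partitioned preference in time linear in $N$ and cubic in the sizes of the upper blocks. \citet{liu2019} treat general partial orders by sampling. Generalized rank-breaking \citep{khetan2018} keeps only an ordered partition of the items, and \citet{ma2022} combine it with numerical integration in $O(N^{3.6})$ time. This changes the objective, sometimes completely. The zigzag $1\succ2\prec3\succ4\cdots$ on $N\ge4$ items has no nontrivial ordered partition, although its loss at equal scores is at least $\lfloor N/2\rfloor\log2$.

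\subsection{Linear Extensions and Log-Concave Integration}

Volume and integration algorithms \citep{dyer1991,applegate1991} approximate such likelihoods in polynomial time of high degree. For equal scores, one linear extension can be sampled in $O(N^3\log N)$ time \citep{bubley1999}, recently improved to $O(N^2\log N)$ after preprocessing \citep{wang2026}. These methods aim at a finer accuracy than ours. At the coarse end, the convex program of \citet{kahn1995} determines the equal-score loss up to an additive $O(N)$, an error that cannot be tuned.

Several of our tools are established. The change of variables is the transfer map of \citet{stanley1986}, which also underlies the work of Kahn and Kim. Proximal Langevin methods go back to \citet{pereyra2016}, and our analysis adapts the Wasserstein arguments of \citet{bernton2018} and \citet{durmus2019}. The duality between shortening longest paths and minimum-cost flow is due to \citet{fulkerson1961}, and we solve the flows with \citet{chen2022} and \citet{brand2023}. We also use thermodynamic integration \citep{gelman1998} and a randomly shifted partition in the manner of \citet{hochbaum1985}. Our contribution is the Gaussian formulation of the PL loss, the analysis showing that all errors are relative, and the gradient estimator read from the flows.

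\section{Approach}

\subsection{Problem Formulation: The PL Loss of a Partial Order}

\begin{definition}[Plackett-Luce Model]
Given scores $w\in\R^N$, put $\lambda_i=e^{w_i}$. The PL model ranks the items in increasing order of independent exponential times $T_i$ with rates $\lambda_i$.
\end{definition}

This is the Gumbel random utility formulation \citep{yellott1977}, with utilities $-\log T_i$.

\begin{definition}[Pairwise Preference]
A pairwise preference is a directed acyclic graph $G$ on $\{1,\dots,N\}$ with edge set $E$ of size $q\ge1$. An edge $(i,j)$ records that $i\succ j$. The likelihood and the loss are
\[
P(G;w)=\Pr\big(T_i<T_j\text{ for all }(i,j)\in E\big),\qquad \ell(w)=-\log P(G;w).
\]
We write $S$ for the number of items with an outgoing edge.
\end{definition}

A data set of independent preferences is again a pairwise preference, namely their disjoint union. Our starting point is the following formula.

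\begin{lemma}\label{lem:rep}
For $\xi\in[0,\infty)^N$, let
\begin{equation}\label{eq:V}
V_w(\xi)=\sum_{j=1}^N\ \max_{i_1\to\cdots\to i_k\to j}\ \sum_{r=1}^k\frac{\lambda_j}{\lambda_{i_r}}\,\xi_{i_r},
\end{equation}
where the maximum is over directed paths of $G$ ending in $j$, and $k=0$ is allowed. If the $\xi_i$ are independent standard exponentials, then $P(G;w)=\E e^{-V_w(\xi)}$.
\end{lemma}

For two blocks $A\succ B$, we have $V_w=(\sum_{j\in B}\lambda_j)\max_{i\in A}\xi_i/\lambda_i$, and the expectation is the integral used by \citet{ma2021}. In general, $V_w$ is convex, nondecreasing and positively homogeneous in $\xi$.

For $\beta>0$, put $\ell(\beta,w)=-\log\E e^{-\beta V_w(\xi)}$. Jensen's inequality gives $\E e^{-cV}\ge(\E e^{-V})^c$ for $c\ge1$. Hence, for all $\sigma\in\R$ and $s\in\R^N$,
\begin{equation}\label{eq:stable}
\ell(\beta e^\sigma,w+s)\le e^{|\sigma|+2\|s\|_\infty}\,\ell(\beta,w).
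\end{equation}
In particular, $\|\nabla\ell(w)\|_1\le2\ell(w)$. So the loss is also the natural scale for errors in the gradient.

\subsection{Fast Evaluation of the Loss and Gradients}

We count as one operation each step of real arithmetic, rounding, evaluation of $\exp$, $\log$ or the normal distribution function $\Phi$, a Gaussian draw, and the solution of the monotone scalar equation~(\ref{eq:p}) below. The letter $C$ denotes absolute constants. For $\eps\in(0,1/2]$, we set
\[
R=\frac{N^3}{\eps},\qquad \tau=\frac{\eps}{N^4},\qquad L=100\log\frac N\eps,
\]
\[
t=\frac\eps L,\qquad \delta=t^2,\qquad \eta=\frac{\delta^2}{L^2},\qquad K=\Big\lceil\frac1{\eta\delta}\Big\rceil.
\]

\paragraph{Removing extreme scores.}
Let $\Lambda_i$ be the largest $\lambda_j$ among the items reachable from $i$, including $i$ itself. All $\Lambda_i$ can be computed in $O(N+q)$ time. We call $w$ \emph{regular} if $\lambda_i\ge\Lambda_i/R$ for all $i$ and $\ell(w)\ge\tau/2$. Regular scores may still span an arbitrarily large range.

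\begin{lemma}\label{lem:reduce}
\textup{(a)} If $\lambda_j/\lambda_i\le\tau$ for every edge $(i,j)$, then
\[
|\ell(w)-\E V_w|+\|\nabla\ell(w)-\E\nabla_wV_w\|_1\le C\eps\,\ell(w).
\]
\textup{(b)} Otherwise the scores $w'_i=\max\{w_i,\log(\Lambda_i/R)\}$ are regular, and
\[
\big|\ell(w)-\ell(w')-\|w'-w\|_1\big|+\|\nabla\ell(w)-\nabla\ell(w')\|_1\le C\eps\min\{1,\ell(w)\}.
\]
\end{lemma}

Plain Monte Carlo handles case (a). Until Theorem~\ref{thm:main}, we assume that $w$ is regular and write $\ell=\ell(w)$.

\paragraph{The Gaussian formulation of PL.}
Let $Q(x)=-\log(1-\Phi(x))$, applied coordinatewise to vectors. It maps a standard Gaussian to a standard exponential. For $\beta\in(0,1]$, put
\[
U(x)=\beta V_w(Q(x)).
\]
Then $\ell(\beta,w)=-\log\E_\gamma e^{-U}$, where $\gamma$ is the standard Gaussian law on $\R^N$.

\begin{lemma}\label{lem:Q}
The function $Q$ is increasing and convex, and $Q'(x)/Q(x)\le2(1+\max\{-x,0\})$. For all $x,p\in\R$ and $|r|\le1$,
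\begin{equation}\label{eq:tangent}
e^rQ(x)\ge Q(p)+Q'(p)(x-p)+(r-Cr^2)\,Q(p).
\end{equation}
\end{lemma}

So $U$ is convex and nondecreasing. Inequality~(\ref{eq:tangent}) will let us change the scores and the Gaussian variables at the same time.

\paragraph{Proximal steps by minimum-cost flow.}
A \emph{flow} assigns, for each item $j$, nonnegative weights of total at most $\lambda_j$ to the paths ending in $j$. Let $\varphi_{ij}$ be the weight of those paths of $j$ that visit $i$ before $j$. The \emph{load} of the flow is the vector $a$ with $a_i=\lambda_i^{-1}\sum_j\varphi_{ij}$. The loads form a compact convex set $\mathcal A$, and $V_w(\xi)=\max_{a\in\mathcal A}\langle a,\xi\rangle$. Define
\begin{align*}
M(x)&=\min_p\Big\{U(p)+\frac{\|p-x\|^2}{2\eta}\Big\},\\
D_x(a)&=\min_p\Big\{\beta\langle a,Q(p)\rangle+\frac{\|p-x\|^2}{2\eta}\Big\}.
\end{align*}
By the minimax theorem, $M(x)=\max_{a\in\mathcal A}D_x(a)$. The minimizer $p$ in $D_x(a)$ is found one coordinate at a time from
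\begin{equation}\label{eq:p}
p_i+\eta\beta a_iQ'(p_i)=x_i.
\end{equation}

\begin{lemma}\label{lem:flow}
Given $x$ and $\beta\in(0,1]$, a randomized procedure with $(N+q)^{1+o(1)}\eps^{-O(1)}$ operations finds a flow whose load satisfies
\[
\E D_x(a)\ge(1-3\delta)M(x)-3NRe^{-L}\|Q(x)\|_1.
\]
For this flow and any vector $z$, all the sums $\sum_i\varphi_{ij}z_i$ can be computed in $O(N+q)$ time.
\end{lemma}

\paragraph{Estimating the loss and gradients from the flows.}
A \emph{run} at level $\beta$ draws $x_0\sim\gamma$ and repeats three steps for $k=0,\dots,K-1$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:flow} at $x_k$, and obtain $p_k$ from~(\ref{eq:p}).
\item With $e_i$ the coordinate vectors, record
\[
y_k=\beta\langle a,Q(p_k)\rangle,\qquad b_k=\beta\sum_{i,j}\frac{\varphi_{ij}}{\lambda_i}\,Q(p_{k,i})\,(e_j-e_i).
\]
\item Set $x_{k+1}=e^{-\eta}p_k+\sqrt{1-e^{-2\eta}}\,Z_k$, with a fresh $Z_k\sim\gamma$.
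\end{enumerate}
The run returns the averages $y=K^{-1}\sum_ky_k$ and $b=K^{-1}\sum_kb_k$.

We do not need the chain to mix. The next proposition shows directly that its averages give an approximate tangent plane to the loss.

\begin{prop}\label{prop:run}
For a run at any level $\beta\in(0,1]$:

\textup{(a)} Whenever $|\sigma|+2\|s\|_\infty\le t$,
\[
\ell(\beta e^\sigma,w+s)\ge\ell(\beta,w)+\sigma\,\E y+\langle s,\E b\rangle-C\delta\ell.
\]

\textup{(b)} We have $\|b\|_1\le2y$ and $\E y^2\le CL^4\ell^2/\eta^2$.
\end{prop}

Summing (a) over a geometric grid of levels recovers the loss. To identify $\E b$ with the gradient, we also need the curvature of the loss to be controlled by the loss, rather than by $N$.

\begin{lemma}\label{lem:smooth}
The loss is convex on $\R^N$. If $w$ is regular and $\|s\|_\infty\le1/2$, then
\[
\ell(w+s)\le\ell(w)+\langle\nabla\ell(w),s\rangle+CL\,\ell(w)\,\|s\|_\infty^2.
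\]
\end{lemma}

\paragraph{Analysis of the computation cost.}
We can now state the main result.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given any pairwise preference $G$, any $w\in\R^N$ and $\eps\in(0,1/2]$, uses $(N+q)^{1+o(1)}\eps^{-O(1)}$ operations and returns $\hat\ell\in\R$ and $\hat g\in\R^N$ with the following properties. Let $\Delta=\eps\min\{\ell(w),S\}$.

\textup{(a)} $\E(\hat\ell-\ell(w))^2\le\Delta^2$.

\textup{(b)} For any fixed vectors $v_1,\dots,v_N$ in the unit ball of a Euclidean space,
\[
\E\Big\|\sum_{i=1}^N\big(\hat g_i-\partial_i\ell(w)\big)v_i\Big\|^2\le\Delta^2.
\]
\end{theorem}

Part (b) is the form needed for backpropagation. If the scores depend on parameters $\theta$ and $\|\nabla_\theta w_i\|\le1$, take $v_i=\nabla_\theta w_i$. Other choices of $v_i$ give $\E\|\hat g-\nabla\ell\|_2^2\le\Delta^2$ and $\|\E\hat g-\nabla\ell\|_1\le\Delta$.

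Replacing $\eps$ by $\eps/(2S)$ approximates the likelihood itself within a factor $e^{\pm\eps}$, with probability at least $3/4$, in $(N+q)^{1+o(1)}(S/\eps)^{O(1)}$ operations. Thus the form of the bound of \citet{ma2021}, linear in the number of items and polynomial in the number of preferred items, has a counterpart for every partial order.

\subsection{Maximum Likelihood Training without Rank-Breaking}

Because the errors in Theorem~\ref{thm:main} are relative, they combine well with normalized gradient descent. The result is a guarantee for the full listwise objective, with no comparison discarded.

\begin{corollary}\label{cor:train}
Let the items have features $v_i\in\R^d$ with $\|v_i\|\le1$, and let $\mathcal L(\theta)$ be the loss at the scores $w_i=\langle v_i,\theta\rangle$. Given $B\ge1$ and $\eps\in(0,1/2]$, one can find $\hat\theta$ with $\|\hat\theta\|\le B$ and
\[
\mathcal L(\hat\theta)\le(1+\eps)\min_{\|\theta\|\le B}\mathcal L(\theta)
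\]
with probability at least $0.9$, using $\big((N+q)^{1+o(1)}+Nd\big)(B/\eps)^{O(1)}$ operations.
\end{corollary}

\section{Conclusion}

We have shown that the PL loss of an arbitrary partial order, and its gradient, can be estimated to any fixed accuracy relative to the loss in almost-linear time. The reason is that, in Gaussian coordinates, the order constraints become a convex longest-path function whose proximal map is a flow problem. Two questions remain open. One is whether the likelihood itself can be approximated within a constant factor in almost-linear time when $S$ is large. The other is whether simpler flow routines and a smaller power of $1/\eps$ can make the method practical.

\appendix
\section{Appendix}

\subsection{Results Used in the Proofs}

We write $\KL(\rho)$ for the relative entropy of $\rho$ with respect to $\gamma$, and $W$ for the 2-Wasserstein distance. A random vector may stand for its law. Besides Gaussian concentration for Lipschitz functions, we use five known results.

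\begin{itemize}
\item[(F1)] \emph{Gibbs principle.} For $U\ge0$, we have $-\log\E_\gamma e^{-U}=\min_\rho\{\KL(\rho)+\E_\rho U\}$. The minimum is attained at the Gibbs law, proportional to $e^{-U}\gamma$. The same holds for any reference probability measure.
\item[(F2)] $W^2(\gamma,\nu)\le2\KL(\nu)$ for every law $\nu$ \citep{talagrand1996}.
\item[(F3)] Let $p$ have a finite second moment, let $Z\sim\gamma$ be independent of $p$, and put $p^+=e^{-\eta}p+\sqrt{1-e^{-2\eta}}\,Z$. If $\KL(\nu)<\infty$, then
\[
\KL(p^+)+\frac{W^2(p^+,\nu)-W^2(p,\nu)}{2\eta}\le\KL(\nu).
\]
This is the evolution variational inequality for the Ornstein--Uhlenbeck flow \citep[Section~11.2]{ags2008}, integrated over time $\eta$ using the monotonicity of $\KL$.
\item[(F4)] If a density satisfies $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$, then its coordinates have nonnegative covariances \citep{karlin1980}.
\item[(F5)] A minimum-cost flow on $m$ arcs, with integer capacities and costs bounded by $Y$ in absolute value, can be computed deterministically in $m^{1+o(1)}\log^2Y$ time \citep{brand2023}.
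\end{itemize}

We also record two elementary bounds. By monotonicity and Jensen's inequality, $V_w(\xi)\le\|\xi\|_\infty V_w(\mathbf 1)\le\|\xi\|_\infty\E V_w$. Therefore
\begin{equation}\label{eq:moment}
\E V_w^2\le c_N(\E V_w)^2,\qquad c_N:=\E\|\xi\|_\infty^2\le\min\{2N,\,CL^2\}.
\end{equation}
For regular $w$, every coefficient in~(\ref{eq:V}) is at most $R$. So
\begin{equation}\label{eq:crude}
V_w(\xi)\le NR\sum_{i\text{ has an outgoing edge}}\xi_i.
\end{equation}
Finally, we call a quantity \emph{negligible} if it is at most $C(N/\eps)^{10}e^{-L/2}$. For regular $w$, such a quantity is at most $C\delta\ell$, because $\ell\ge\tau/2$.

\subsection{Proof of Lemma~\ref{lem:rep}}

\begin{proof}
Let $\mathcal K=\{T\ge0:T_i\le T_j\text{ for }(i,j)\in E\}$. Then
\begin{equation}\label{eq:cone}
P(G;w)=\Big(\prod_i\lambda_i\Big)\int_{\mathcal K}e^{-\langle\lambda,T\rangle}\,dT.
\end{equation}
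Put $z_j=T_j-\max_{(i,j)\in E}T_i$, where an empty maximum is zero. This is a piecewise linear bijection from $\mathcal K$ onto the nonnegative orthant. In a topological order, its Jacobian is triangular with unit diagonal. Its inverse is
\[
T_j=z_j+\max_{i_1\to\cdots\to i_k\to j}\ \sum_rz_{i_r}.
\]
With $\xi_j=\lambda_jz_j$, we obtain $\langle\lambda,T\rangle=\sum_j\xi_j+V_w(\xi)$. Substituting in~(\ref{eq:cone}) proves the lemma.
\end{proof}

Let $\pi_w$ be the law of $T$ conditioned on $\mathcal K$. Differentiating~(\ref{eq:cone}) gives $\partial_i\ell=\E_{\pi_w}[\lambda_iT_i]-1$. Since $\mathcal K$ is a cone, $\langle\lambda,T\rangle$ has the Gamma$(N)$ law under $\pi_w$.

\subsection{Proof of Lemma~\ref{lem:reduce}}

\begin{proof}
(a) Every coefficient in~(\ref{eq:V}) is at most $\tau$, so $\E V_w\le\eps/N^2$. By~(\ref{eq:moment}), $\E V_w^2\le\eps\E V_w$. Expanding the exponential gives $\ell=\E V_w+O(\E V_w^2)$, and also $\ell\ge\E V_w-\E V_w^2/2\ge\E V_w/2$. The longest paths are almost surely unique, and $\|\nabla_wV_w\|_1\le2V_w$. The formula
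\[
\nabla\ell=\frac{\E[e^{-V_w}\nabla_wV_w]}{\E e^{-V_w}}
\]
then gives $\|\nabla\ell-\E\nabla_wV_w\|_1=O(\E V_w^2)$.

(b) If $j\ne i$ is reachable from $i$, then $P(G;w)\le\Pr(T_i<T_j)$, so $\ell(w)\ge\log(1+\lambda_j/\lambda_i)$. Hence $\ell(w)\ge\tau/2$, and we are done if $w'=w$.

Suppose that $w'\neq w$. Raising the scores leaves every $\Lambda_i$ unchanged, and the same bound gives $\ell(w),\ell(w')\ge\log(1+R)\ge1$. Thus $w'$ is regular.

Put $A=\langle\lambda'-\lambda,T\rangle$ and $Y=\langle\lambda,T\rangle$, where $\lambda'_i=e^{w_i'}$. On $\mathcal K$ we have $\Lambda_iT_i\le Y$, so $0\le A\le(N/R)Y$. Therefore $m:=\E_{\pi_w}e^{-A}$ lies between $1-N^2/R\ge1/2$ and $1$. By~(\ref{eq:cone}),
\[
\ell(w')+\|w'-w\|_1-\ell(w)=-\log m=O(N^2/R).
\]
The density of $\pi_{w'}$ with respect to $\pi_w$ is $e^{-A}/m$. Consequently,
\[
\|\nabla\ell(w')-\nabla\ell(w)\|_1\le\E_{\pi_{w'}}A+\E_{\pi_w}\Big[Y\,\Big|\frac{e^{-A}}m-1\Big|\Big]=O(N^3/R).
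\]
Both errors are $O(\eps)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Q}}

\begin{proof}
The derivative $Q'=\Phi'/(1-\Phi)$ is the Gaussian hazard rate. It is positive, satisfies $Q''=Q'(Q'-x)>0$, and is at most $1+x$ for $x\ge0$. For $x\ge0$, the bound $Q(x)\ge\log2+x^2/2$ gives $Q'/Q\le2$. For $x\le0$, the bounds $Q\ge\Phi$ and $1-\Phi\ge1/2$ give $Q'/Q\le2\Phi'/\Phi\le2(1+|x|)$.

The function $QQ''/(Q')^2$ is continuous and positive. By the Mills ratio expansion, it tends to $1$ at $-\infty$ and to $1/2$ at $+\infty$. It is therefore at least $1-1/m$ for some absolute constant $m\in(1,2]$. This means that $h=Q^{1/m}$ is convex.

Young's inequality, followed by $h(x)\ge h(p)+h'(p)(x-p)$, gives
\begin{align*}
e^rh(x)^m&\ge m\,h(p)^{m-1}h(x)-(m-1)e^{-r/(m-1)}h(p)^m\\
&\ge Q'(p)(x-p)+\big[m-(m-1)e^{-r/(m-1)}\big]Q(p).
\end{align*}
For $|r|\le1$, the bracket is at least $1+r-Cr^2$.
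\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}

The proof first cuts the graph into bands in which the weights have few bits. It then solves one minimum-cost flow problem in each band.

\begin{proof}
We have $D_x(a)=\sum_i\psi_i(a_i)$, where
\[
\psi_i(u)=\min_{p\in\R}\Big\{\beta uQ(p)+\frac{(p-x_i)^2}{2\eta}\Big\}.
\]
Each $\psi_i$ is concave and nondecreasing on $[0,\infty)$, and $0\le\psi_i(u)\le uQ(x_i)$.

\emph{Edge form.}
Regard a path ending in $j$ as carrying weight backwards from $j$. A flow then gives edge values $f_{ij}\ge0$ with
\begin{equation}\label{eq:edge}
\sum_if_{ij}\le\lambda_j+F_j,\qquad F_j:=\sum_kf_{jk},\qquad a_j=F_j/\lambda_j.
\end{equation}
Conversely, suppose $f$ satisfies~(\ref{eq:edge}). Start weight $\lambda_j$ at every $j$. Send the fraction $f_{ij}/(\lambda_j+F_j)$ of all the weight at $j$ to $i$, and stop the rest. By induction in reverse topological order, this flow has edge values $f$. For this flow, $\sum_i\varphi_{ij}z_i=\lambda_jh_j$, where
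\[
h_j=\sum_i\frac{f_{ij}}{\lambda_j+F_j}\,(z_i+h_i).
\]
This recursion proves the last claim of the lemma.

\emph{Bands.}
Partition the real line into intervals of length $L/\delta$, with a uniformly random offset. Group the items by the interval that contains $\log\Lambda_i$, and delete all edges between different bands.

Take an optimal flow in $G$, with load $a$. Cut each path at the first deleted edge met backwards from its end, and call the new load $a'$. Then $0\le a'\le a$. Since $\Lambda$ is monotone along paths, $\varphi_{ij}$ survives whenever $i$ and $j$ share a band. If $\Lambda_i\le e^L\Lambda_j$, this has probability at least $1-\delta$. Every other $j$ has $\lambda_j\le Re^{-L}\lambda_i$ by regularity. Thus $\E a_i'\ge(1-\delta)a_i-NRe^{-L}$. For $a_i>0$, concavity gives $\psi_i(a_i')\ge(a_i'/a_i)\psi_i(a_i)$. It follows that
\begin{equation}\label{eq:bands}
\E D_x(a')\ge(1-\delta)M(x)-NRe^{-L}\|Q(x)\|_1.
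\end{equation}

\emph{Rounding within a band.}
The weights in one band are within a ratio $Re^{L/\delta}$ of each other. Rescaling them does not change the possible loads, so assume that the smallest is $e^L$. Let $Y=e^{O(L/\delta)}$ be their sum, rounded up. We make three approximations.
\begin{enumerate}
\item Round the supplies $\lambda_j$ in the first inequality of~(\ref{eq:edge}) down to integers. Any flow becomes feasible after scaling by $1-e^{-L}$, so the optimum loses at most this factor.
\item Interpolate $F\mapsto\psi_i(F/\lambda_i)$ linearly between the knots $k_0=0$ and $k_{r+1}=\lfloor(1+\delta)k_r\rfloor+1$, until they reach $Y$. There are $O(L/\delta^2)$ knots. The interpolant lies below the function. By concavity, the function is at most $1+\delta$ times the interpolant, plus $e^{-L}Q(x_i)$.
\item Round the slopes down to multiples of $e^{-L}\|Q(x)\|_1/Y$. This preserves concavity and loses at most $e^{-L}\|Q(x)\|_1$ per item.
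\end{enumerate}

The rounded problem is a minimum-cost circulation. Use a root, and two nodes $i^-$ and $i^+$ for each item. Add an arc from the root to $j^+$ with capacity $\lfloor\lambda_j\rfloor$, an arc from $j^+$ back to the root, and an arc $j^+\to i^-$ for every edge $(i,j)$. The last two kinds have capacity $Y$, and all three have cost zero. For each linear piece of item $i$, add an arc $i^-\to i^+$ whose capacity is the length of the piece and whose cost is minus its slope.

After scaling the costs, all data are integers of size $e^{O(L/\delta)}$. The bands have $O(q+NL/\delta^2)$ arcs in total, so (F5) gives the stated running time. The three rounding errors together with~(\ref{eq:bands}) give the stated accuracy.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:run}}

We first show that replacing $U$ by $M$ in the Gibbs principle loses little. We then compare the run with the Gibbs law of the perturbed parameters.

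\begin{lemma}\label{lem:envelope}
For every law $\rho$ with $\KL(\rho)<\infty$,
\[
\KL(\rho)+\E_\rho M\ge\ell(\beta,w)-C\delta\ell.
\]
\end{lemma}

\begin{proof}
Fix $p\in\R^N$, let $p^+$ be as in (F3), and put $\bar p_i=\max\{p_i,-\sqrt L\}$. Then
\[
p_i^+\le\bar p_i+\zeta,\qquad \zeta:=\eta\sqrt L+\sqrt{2\eta}\,\|Z\|_\infty.
\]
By Lemma~\ref{lem:Q} and $Q(-\sqrt L)\le e^{-L/2}$,
\[
Q(p_i^+)\le e^{2(1+\sqrt L)\zeta}\big(Q(p_i)+e^{-L/2}\big).
\]
Gaussian concentration gives $\E e^{c\|Z\|_\infty}\le\exp(c\sqrt{2\log2N}+c^2/2)$ for $c\ge0$. The random factor above therefore has mean $e^{O(L\sqrt\eta)}=1+O(\delta)$. The function $V_w$ is monotone, homogeneous and subadditive, and $e^{-L/2}V_w(\mathbf 1)$ is negligible by~(\ref{eq:crude}). Hence
\begin{equation}\label{eq:noise}
\E U(p^+)\le(1+C\delta)\,U(p)+C\delta\ell.
\end{equation}

Now draw $x\sim\rho$, and let $p$ be the exact minimizer in $M(x)$. Applying (F3) with $\nu=\rho$ gives $\KL(p^+)\le\KL(\rho)+\E\|p-x\|^2/(2\eta)$. By (F1) and~(\ref{eq:noise}),
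\[
\ell(\beta,w)\le\KL(p^+)+\E U(p^+)\le(1+C\delta)\big(\KL(\rho)+\E_\rho M\big)+C\delta\ell.
\]
Since $\ell(\beta,w)\le\ell$, the lemma follows.
\end{proof}

Let $\tilde x_k$ be the chain that uses the same $x_0$ and $Z_k$ but skips the proximal step. Then $\tilde x_k\sim\gamma$. Equation~(\ref{eq:p}) gives $p_k\le x_k$, so by induction
\begin{equation}\label{eq:dom}
x_k\le\tilde x_k\qquad\text{coordinatewise}.
\end{equation}
Write $D_k$ for the value $D_{x_k}(a)$ found at step $k$. Then
\[
D_k=y_k+\frac{\|p_k-x_k\|^2}{2\eta}\le M(x_k)\le U(x_k).
\]
In particular, all iterates have finite second moments, by induction.

\begin{proof}[Proof of part (a)]
Put $u=|\sigma|+2\|s\|_\infty\le t$. Let $U'(x)=\beta e^\sigma V_{w+s}(Q(x))$, let $\nu$ be its Gibbs law, and let $\ell'=\ell(\beta e^\sigma,w+s)$. By (F1), $\ell'=\KL(\nu)+\E_\nu U'$.

Take the flow of step $k$, and multiply the weights of the paths of $j$ by $e^{s_j}$. This is a flow for the scores $w+s$. So for every $x'$,
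\[
U'(x')\ge\beta\sum_{i,j}\frac{\varphi_{ij}}{\lambda_i}\,e^{\sigma+s_j-s_i}\,Q(x_i').
\]
Apply~(\ref{eq:tangent}) to each term, with $p=p_{k,i}$ and $r=\sigma+s_j-s_i$. By~(\ref{eq:p}), $\beta a_iQ'(p_{k,i})=(x_{k,i}-p_{k,i})/\eta$. Therefore
\begin{align*}
U'(x')&\ge y_k+\frac{\langle x_k-p_k,\,x'-p_k\rangle}{\eta}+\sigma y_k+\langle s,b_k\rangle-Cu^2y_k\\
&=D_k+\frac{\|x'-p_k\|^2-\|x'-x_k\|^2}{2\eta}+\sigma y_k+\langle s,b_k\rangle-Cu^2y_k.
\end{align*}
Let $x'\sim\nu$ be optimally coupled with $x_k$, and take expectations. The two squared distances become at least $W^2(p_k,\nu)$ and exactly $W^2(x_k,\nu)$. Adding (F3) for the step from $p_k$ to $x_{k+1}$ gives
\begin{align*}
\ell'\ge{}&\KL(x_{k+1})+\E D_k+\frac{W^2(x_{k+1},\nu)-W^2(x_k,\nu)}{2\eta}\\
&+\sigma\E y_k+\langle s,\E b_k\rangle-Cu^2\E y_k.
\end{align*}

Average over $k$. The Wasserstein terms telescope. By (F2) and~(\ref{eq:stable}), the initial term is at most $\ell'/(\eta K)\le C\delta\ell$. Also $\KL(x_0)=0$, so we may replace $\KL(x_{k+1})$ by $\KL(x_k)$ in the sum. This yields
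\begin{equation}\label{eq:avg}
\ell'+C\delta\ell\ge\frac1K\sum_{k=0}^{K-1}\big(\KL(x_k)+\E D_k\big)+\sigma\E y+\langle s,\E b\rangle-Cu^2\E y.
\end{equation}

Taking $\sigma=0$ and $s=0$ in~(\ref{eq:avg}), and using $y_k\le D_k$, shows that $\E y\le C\ell$. In general, the last term of~(\ref{eq:avg}) is therefore $O(\delta\ell)$.

By~(\ref{eq:dom}), $\E\|Q(x_k)\|_1\le N$, so the additive error in Lemma~\ref{lem:flow} is negligible. Lemmas~\ref{lem:flow} and~\ref{lem:envelope} then give
\[
\KL(x_k)+\E D_k\ge(1-3\delta)\big(\KL(x_k)+\E M(x_k)\big)-C\delta\ell\ge\ell(\beta,w)-C\delta\ell.
\]
Substituting this in~(\ref{eq:avg}) proves (a).
\end{proof}

\begin{proof}[Proof of part (b)]
The definition of $b_k$ gives $\|b_k\|_1\le2y_k$. The function $M$ is nondecreasing because $U$ is. So $y_k\le M(\tilde x_k)$ by~(\ref{eq:dom}), and it suffices to bound $\E_\gamma M^2$.

Couple $x\sim\gamma$ optimally with a point $x'$ drawn from the Gibbs law of $U$. Since $M(x)\le U(x')+\|x'-x\|^2/(2\eta)$, (F1) and (F2) give $\E_\gamma M\le\ell/\eta$. The function $\sqrt M$ is an infimum of $(2\eta)^{-1/2}$-Lipschitz functions. Gaussian concentration therefore gives
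\[
\E_\gamma M^2\le C(\ell+1)^2/\eta^2.
\]
This is enough when $\ell\ge1/(2c_N)$, since $c_N\le CL^2$.

Suppose that $\ell<1/(2c_N)$. For $c\in(0,1]$, inequality~(\ref{eq:moment}) gives
\[
\ell\ge1-\E e^{-cV_w}\ge c\,\E V_w-\tfrac12c^2c_N(\E V_w)^2.
\]
With $c=\min\{1,1/(c_N\E V_w)\}$, this reads $2\ell\ge\min\{\E V_w,1/c_N\}$. Hence $\E V_w\le2\ell$, and $\E_\gamma M^2\le\E V_w^2\le4c_N\ell^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
We first work at arbitrary scores $w$, with $L$ fixed. Expectations are under $\pi_w$, and we put $X_i=\lambda_iT_i$. By~(\ref{eq:cone}), the Hessian of the loss is
\[
H=\operatorname{diag}(\E X)-\operatorname{Cov}(X).
\]
The cone $\mathcal K$ is closed under coordinatewise maxima and minima. By (F4), the off-diagonal entries of $H$ are nonpositive. Its rows sum to zero, because adding a constant to all scores does not change the loss. Thus $H$ is a weighted graph Laplacian, and
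\[
0\le s^\top Hs\le2\|s\|_\infty^2\operatorname{tr}H.
\]
In particular, the loss is convex.

To bound the trace, use the variables $\xi$ from the proof of Lemma~\ref{lem:rep}. Their density is proportional to $e^{-\sum_i\xi_i-V_w(\xi)}$. The difference $X_i-\xi_i$ depends only on the other coordinates $\xi_{-i}$. Hence $\Var X_i\ge\E\Var(\xi_i\mid\xi_{-i})$.

Since $V_w$ is nondecreasing, given $\xi_{-i}$ we can couple $\xi_i$ with a standard exponential $Y$ so that $\xi_i\le Y$. We then have
\[
Y^2-\xi_i^2\le2L(Y-\xi_i)+Y^2\mathbf 1_{\{Y>L\}}.
\]
Using $\E Y^2=2$ and $\E[\xi_i\mid\xi_{-i}]\le1$, we obtain
\[
\Var X_i\ge1-2L(1-\E\xi_i)-(L^2+2L+2)e^{-L}.
\]
Moreover, $\sum_iX_i=\sum_i\xi_i+V_w(\xi)$ has mean $N$. So $\sum_i(1-\E\xi_i)=\E V_w$, which is at most $\ell(w)$ by (F1). Summing over $i$ gives
\[
\operatorname{tr}H\le2L\,\ell(w)+N(L^2+2L+2)e^{-L}.
\]

Now let $w$ be regular. The last term is negligible. By~(\ref{eq:stable}), the loss is at most $e\,\ell(w)$ on the segment from $w$ to $w+s$. So $\operatorname{tr}H\le CL\ell(w)$ on that segment, and Taylor's formula completes the proof.
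\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We first obtain root-mean-square errors $O(\eps\ell)$ for regular scores.

\emph{The loss.}
Let $J=\lceil L/t\rceil$ and $\beta_j=e^{-jt}$. Let $y^{(j)}$ come from a run at level $\beta_j$, for $1\le j\le J$. Proposition~\ref{prop:run}(a), with $s=0$ and $\sigma=\pm t$, gives
\[
\ell(\beta_j,w)-\ell(\beta_{j+1},w)-C\delta\ell\ \le\ t\,\E y^{(j)}\ \le\ \ell(\beta_{j-1},w)-\ell(\beta_j,w)+C\delta\ell.
\]
Sum over $j$. We have $J\delta=O(\eps)$, and $\ell(\beta_1,w)\ge e^{-t}\ell$ by~(\ref{eq:stable}). The term $\ell(\beta_{J+1},w)\le e^{-L}\E V_w$ is negligible by~(\ref{eq:crude}). Hence $t\sum_jy^{(j)}$ has mean $(1+O(\eps))\ell$. By Proposition~\ref{prop:run}(b), its second moment is at most $CL^6\ell^2/\eta^2$.

\emph{The gradient.}
Let $b$ come from a run at level $1$, and take $s=(t/2)\operatorname{sign}(\E b-\nabla\ell)$. Proposition~\ref{prop:run}(a) with $\sigma=0$ bounds $\ell(w+s)$ from below, and Lemma~\ref{lem:smooth} bounds it from above. Together they give
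\[
\frac t2\,\|\E b-\nabla\ell\|_1\le C(\delta+Lt^2)\,\ell.
\]
Thus $\|\E b-\nabla\ell\|_1\le C\eps\ell$. For vectors in the unit ball, $\|\sum_ic_iv_i\|\le\|c\|_1$ for every $c\in\R^N$. So $\sum_ib_iv_i$ has bias at most $C\eps\ell$ and second moment at most $CL^4\ell^2/\eta^2$.

Averaging $\lceil L^6/(\eta\eps)^2\rceil$ independent copies of each estimator makes both root-mean-square errors $O(\eps\ell)$. The total number of calls to Lemma~\ref{lem:flow} is polynomial in $L/\eps$, which gives the running time.

\emph{Arbitrary scores.}
In case (a) of Lemma~\ref{lem:reduce}, average $V_w(\xi)$ and $\nabla_wV_w(\xi)$ over $\lceil L^2/\eps^2\rceil$ independent draws. Each draw takes $O(N+q)$ time by dynamic programming on $G$. By~(\ref{eq:moment}), the errors are $O(\eps\ell(w))$, and here $\ell(w)\le1\le S$.

In case (b), apply the estimators above to $w'$, and add $\|w'-w\|_1$ to the estimated loss. The errors are $O(\eps)\big(\ell(w')+\min\{1,\ell(w)\}\big)$. Lemma~\ref{lem:reduce} gives $\ell(w')\le C\ell(w)$. Lemma~\ref{lem:rep} and~(\ref{eq:crude}) give $\ell(w')\le S\log(1+NR)$.

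In both cases, the errors are $O(\eps\log(N/\eps))\min\{\ell(w),S\}$. Running the algorithm with $\eps/(C\log(N/\eps))$ in place of $\eps$, for a large enough $C$, proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:train}}

\begin{proof}
Let $n=\lceil144B^2/\eps^2\rceil+1$ and $\eps_1=\eps/(144B)$. Start at $\theta_0=0$. At each iterate $\theta_k$, apply Theorem~\ref{thm:main} with accuracy $\eps_1/\sqrt{20n}$, and put $h_k=\sum_i\hat g_iv_i/\hat\ell$. Let $\theta_{k+1}$ be the projection of $\theta_k-(\eps/36)h_k$ onto the ball of radius $B$.

By Chebyshev's inequality and a union bound, with probability at least $0.9$ the estimates of $\mathcal L(\theta_k)$ and $\nabla\mathcal L(\theta_k)$ have error at most $\eps_1\mathcal L(\theta_k)$ for all $k<n$. Since $\|\nabla\mathcal L\|\le2\mathcal L$, on this event
\[
\Big\|h_k-\frac{\nabla\mathcal L(\theta_k)}{\mathcal L(\theta_k)}\Big\|\le\frac{\eps}{24B},\qquad\|h_k\|\le3.
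\]

Let $\theta^*$ be a minimizer over the ball. If $\mathcal L(\theta_k)>(1+\eps/2)\mathcal L(\theta^*)$, convexity gives
\[
\langle h_k,\theta_k-\theta^*\rangle\ge\frac\eps3-\frac\eps{12}=\frac\eps4.
\]
The step then decreases $\|\theta_k-\theta^*\|^2$ by at least $\eps^2/144$. This cannot happen $n$ times in a row, because $\|\theta^*\|\le B$. So some iterate with $k<n$ has loss at most $(1+\eps/2)\mathcal L(\theta^*)$.

Return the iterate with the smallest estimated loss. Its true loss is at most
\[
\frac{1+\eps_1}{1-\eps_1}\Big(1+\frac\eps2\Big)\mathcal L(\theta^*)\le(1+\eps)\,\mathcal L(\theta^*).
\]
Each iteration costs one call to Theorem~\ref{thm:main} and $O(Nd)$ further operations.
\end{proof}

\end{document}
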